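\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{How often one deflation is not enough:\\ exact codimensions for singular zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The two-step Newton's method of Lee, Li and Zhi applies to deflation-one singular zeros, for which they give a necessary condition in terms of the local dual space. We determine how much the method and the condition leave out. Among zeros of breadth $\kappa\geq2$ of square systems, those that are not deflation-one have codimension exactly $\binom{\kappa}{2}+1$. For $\kappa\geq 3$, those that nevertheless satisfy the necessary condition have codimension exactly $\kappa^2-\kappa+1$. Both results come from a lower bound on the codimension of the components of the variety of algebraically dependent $\kappa$-tuples of quadratic forms in $\kappa$ variables. For $\kappa\geq28$ we find its five largest components. We also show that for $\kappa\geq3$ the dimensions of the local dual spaces do not decide whether a zero is deflation-one.
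\end{abstract}

\keywords{deflation-one singularity, local dual space, algebraic dependence, codimension}

\maketitle

\section{Introduction}

Let $\xi\in\CC^n$ be an isolated zero of a square analytic system $f$, and suppose that its \textit{breadth} $\kappa=\dim\ker Df(\xi)$ is positive. The zero is \textit{deflation-one} if a single step of the deflation of Leykin, Verschelde and Zhao \cite{LVZ06} makes it regular. For such zeros, Lee, Li and Zhi \cite{LLZ23} gave a quadratically convergent two-step Newton's method. They showed that $\xi$ is deflation-one exactly when the $\kappa\times\kappa$ matrix
\[
U_2^*\cdot D^2f(\xi)\cdot v\cdot V_2
\]
is invertible for almost all $v\in\ker Df(\xi)$, where the columns of $V_2$ and $U_2$ are orthonormal bases of the kernels of $Df(\xi)$ and $Df(\xi)^*$. From this they derived the necessary condition
\begin{equation}\tag{N}\label{N}
\dim\mathcal C^{(2)}_{f,\xi}-\dim\mathcal D^{(2)}_{f,\xi}=n
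\end{equation}
on the local dual space \cite[Corollary 8]{LLZ23}. The system $[x^2,\,xy+z^3,\,y^2]^\top$ shows that it is not sufficient \cite[Example 9(2)]{LLZ23}.

This leaves two questions. How large is the set of zeros that the method does not cover? And how far is (\ref{N}) from being sufficient, or from being repairable? Examples give upper bounds on the codimensions involved. The difficulty is in the lower bounds, since they concern all quadratic maps with identically vanishing Jacobian determinant, and no classification of these maps is available.

\subsection*{\bf Outline of results}
The matrix above depends only on a tuple $Q$ of $\kappa$ quadratic forms in $\kappa$ variables. Let $\cZ$ be the variety of tuples for which it is singular for every $v$. It contains the variety $\cZ_r$ of tuples in which $r$ independent combinations of the forms involve only $r-1$ linear forms. Condition (\ref{N}) says that $Q\notin\cZ_1$.

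In Theorem \ref{thm:two}, we prove for every $\kappa\geq2$ that each component of $\cZ$ other than $\cZ_1$ and $\cZ_\kappa$ has codimension at least $\kappa^2-\kappa+2$. It follows that
\[
\codim\cZ=\binom{\kappa}{2}+1,\qquad\text{and}\qquad \codim(\cZ\setminus\cZ_1)=\kappa^2-\kappa+1\quad\text{for }\kappa\geq3 .
\]
In Theorem \ref{thm:five}, we prove for $\kappa\geq28$ that the five largest components of $\cZ$ are the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l}
Component & Description of a general member & Codimension\\ \hline
$\cZ_1$ & the forms are linearly dependent & $(\kappa^2-\kappa+2)/2$\\
$\cZ_\kappa$ & all forms involve only $\kappa-1$ variables & $\kappa^2-\kappa+1$\\
$\cZ_3$ & the span contains $x_1^2,\ x_1x_2,\ x_2^2$ & $(3\kappa^2-7\kappa+8)/2$\\
$\cZ_{\kappa-1}$ & $\kappa-1$ forms involve only $\kappa-2$ variables & $2\kappa^2-6\kappa+6$\\
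$\cS$ & the span contains $x_1x_3,\ x_1x_4,\ x_2x_3,\ x_2x_4$ & $2\kappa^2-6\kappa+8$
\end{tabular}
\end{center}
The descriptions are up to linear changes of variables and equations. Excluding every $\cZ_r$ strengthens (\ref{N}) to a necessary condition (\ref{H}), which can be tested deterministically in polynomial time for rational $Q$. For $\kappa\geq 28$, the converse of (\ref{H}) fails in codimension exactly $2\kappa^2-6\kappa+8$.

Corollary \ref{cor:families} turns these numbers into thresholds for general families of polynomial systems of degree at least three. For instance, zeros of breadth three first appear in families with $9$ parameters. They are all deflation-one up to $12$ parameters, and (\ref{N}) is an exact test for them up to $15$ parameters. Neither number can be increased.

Finally, Theorem \ref{thm:dual} shows that for $\kappa\geq3$ no condition on the dimensions of the spaces $\mathcal D^{(k)}_{f,\xi}$ and $\mathcal C^{(k)}_{f,\xi}$, of all orders, characterizes deflation-one zeros. The ambiguity begins exactly at multiplicity $3\cdot2^{\kappa-1}$.

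\subsection*{\bf Related works}
The number of deflations is less than the multiplicity \cite{LVZ06} and at most the depth \cite{DZ05,DLZ11}. It was observed experimentally in \cite{DLZ11,LLZ19} that very few steps, often one, are needed when $\kappa>1$. Our results measure how exceptional a second step is.

The tuple $Q$ is the intrinsic second derivative of singularity theory. Membership in $\cZ_\kappa$ means that the second Thom--Boardman symbol is positive, and the codimension of $\cZ_\kappa$ is a case of Boardman's formula \cite{Boa67}. The codimension of the determinantal variety $\cZ_1$ is also classical. What is new here, to our knowledge, is the bound on all the other components.

The varieties $\cZ_r$ correspond to the compression spaces of Eisenbud and Harris \cite{EH88}. Chan and Ilten \cite{CI15} studied the parameter spaces of linear spaces of singular matrices, without the symmetry that a Hessian has. Condition (\ref{H}) means full noncommutative rank \cite{FR04}, and the algorithms that test it are those of \cite{GGOW20,IQS18}. Tseng \cite{Tse20} studied the largest component for a related degeneracy, namely tuples of forms with an intersection of excess dimension.

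Our proof bounds the tangent space at a general point of an arbitrary component. It uses a version of the classical linearity of the fibers of the Gauss map, of the kind that appears in the work of Gordan and Noether on vanishing Hessians \cite{GN76}. It also uses the passage from spaces of functions to their sets of initial exponents, as in \cite{KK12}, and Macaulay's theorem \cite{Mac27}.

\subsection*{\bf Structure of the paper}
Section \ref{sec:pre} fixes notation and proves an inequality for products of linear spaces. Section \ref{sec:families} constructs the varieties in the table. The lower bounds are proved in Section \ref{sec:main}, and Section \ref{sec:dual} treats criteria that use only the local dual space.

\section{Preliminaries}\label{sec:pre}

Throughout, $\kappa\geq2$, and \textit{general} means outside a proper Zariski closed subset. The codimension of a constructible set is that of its closure.

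\subsection{The Hessian on the kernel}
Let $V=\CC^\kappa$, and write $v\cdot w$ for the product in the symmetric square $S^2V$. Let $\cH=\operatorname{Hom}(S^2V,\CC^\kappa)$. We regard $Q\in\cH$ as a symmetric bilinear map or as a column of $\kappa$ quadratic forms. For a row vector $y$, the combination $yQ$ is a quadratic form. Put
\[
\cB_Q(v)=Q(v,\cdot),\qquad \cZ=\{Q\in\cH\mid \det\cB_Q(v)=0\text{ for all }v\in V\}.
\]
The Jacobian of $v\mapsto Q(v,v)$ is $2\cB_Q(v)$, so $Q\in\cZ$ if and only if its forms are algebraically dependent.

To a zero $\xi$ of breadth $\kappa$ we attach
\[
Q_{f,\xi}(v,w)=U_2^*\cdot D^2f(\xi)(V_2v,V_2w).
\]
By \cite[Theorems 4 and 5]{LLZ23}, an isolated zero $\xi$ is deflation-one if and only if $Q_{f,\xi}\notin\cZ$. Other bases of the kernel and cokernel change $Q_{f,\xi}$ by an element of $\mathrm{GL}_\kappa\times\mathrm{GL}_\kappa$. All the conditions that we impose on $Q_{f,\xi}$ are invariant under this group.

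\subsection{Local dual space}
Let $I$ be the ideal of $f$ in the local ring at $\xi$, and let $\mm$ be the maximal ideal. The \textit{multiplicity} $\mu$ is the colength of $I$. The spaces $\mathcal D^{(k)}_{f,\xi}$ and $\mathcal C^{(k)}_{f,\xi}$ of \cite{LLZ23} consist of the differential functionals that vanish on $I+\mm^{k+1}$ and on $\mm I+\mm^{k+1}$, respectively.

As shown in the proof of \cite[Corollary 8]{LLZ23}, the left side of (\ref{N}) is the dimension of the span of $\im Df(\xi)$ and the vectors $D^2f(\xi)(v,w)$ with $v,w\in\ker Df(\xi)$. Thus (\ref{N}) holds if and only if the forms of $Q_{f,\xi}$ are linearly independent.

\subsection{Products of linear spaces}
For $q\geq2$ and $e\geq 1$, let $G_q(e)$ be the minimum of $|A+\Delta|$ over all $A\subset\ZZ^{q-1}$ with $|A|=e$, where $\Delta$ consists of $0$ and the $q-1$ unit vectors. This is a nondecreasing function of $e$.

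After translating and homogenizing, $A$ becomes a set of monomials of one degree in $q$ variables, and $A+\Delta$ becomes the set of their multiples in the next degree. Macaulay's theorem \cite{Mac27} says that the initial lexicographic segment has the fewest such multiples. For $e\leq\binom{q+1}{2}$, it follows that $G_q(e)$ is the sum of the first $e$ terms of
\[
q,\ q-1,\ \ldots,\ 1;\quad q-1,\ \ldots,\ 1;\quad q-2,\ \ldots,\ 1;\quad\ldots
\]
In particular,
\begin{equation}\label{eq:values}
G_q(e)=eq-\binom e2\ \ (e\leq q),\quad G_q(2q-1)=q^2,\quad G_q(5q-10)=5\binom{q-1}{2}+5\ \ (q\geq5).
\end{equation}
Every term after the first is at most $q-1$. Hence, for $1\leq e_0\leq\binom{q+1}{2}$ and $t\geq0$,
\begin{equation}\label{eq:slope}
G_q(e)\geq G_q(e_0)-t(q-1)\qquad\text{whenever }e\geq\max\{1,e_0-t\}.
\end{equation}

\begin{lem}\label{lem:growth}
Let $R=\CC[[z_1,\ldots,z_m]]$. Let $N\subset R$ be a subspace of dimension $a$ that contains $1$ and $p\geq1$ series with linearly independent linear parts. Let $E\subset R^u$ be a subspace of dimension $d$ whose constant terms span $\CC^u$. Then the span $NE$ of all products satisfies
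\[
\dim NE\geq(u-1)a+G_{p+1}(d-u+1)+(a-p-1).
\]
\end{lem}

\begin{proof}
Order the terms $z^\alpha\mathbf e_i$ by $|\alpha|$, then lexicographically by $\alpha$, then by $i$. The \textit{initial term} of a nonzero element is the smallest term occurring in it. The number of initial terms of a finite-dimensional subspace equals its dimension.

Let $B$ be the set of initial exponents of $N$. Let $A_i$ be the set of $\alpha$ such that $z^\alpha\mathbf e_i$ is an initial term of $E$. Then $|B|=a$ and $\sum_i|A_i|=d$. Each $A_i$ contains $0$, and $B$ contains a set $\Delta$ consisting of $0$ and $p$ unit vectors. Initial terms multiply, so
\[
\dim NE\geq\sum_{i=1}^u|A_i+B|.
\]
Translate the sets $A_i$ so that the lexicographically largest element of $A_i$ is the smallest element of $A_{i+1}$. Their union $A$ has $d-u+1$ elements. The sets $A_i+B$ and $A_{i+1}+B$ share a translate of $B$, so
\[
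\sum_{i=1}^u|A_i+B|\geq|A+B|+(u-1)a.
\]

If $B\neq\Delta$, then the convex hull of $B$ has a vertex $\beta\notin\Delta$, because the only lattice points in the convex hull of $\Delta$ are those of $\Delta$. Choose a linear functional that is maximized on $B$ only at $\beta$, and on $A$ only at one point $\alpha$. Then $\alpha+\beta\notin A+(B\setminus\{\beta\})$. Removing vertices one at a time gives $|A+B|\geq|A+\Delta|+a-p-1$.

Finally, split $A$ along the cosets of the lattice $\ZZ^p$ generated by $\Delta$, and move the pieces far apart inside $\ZZ^p$. This changes neither $|A|$ nor $|A+\Delta|$, so $|A+\Delta|\geq G_{p+1}(|A|)$.
\end{proof}

\section{Zeros that need a second deflation}\label{sec:families}

We first construct the large subvarieties of $\cZ$ and compute their codimensions.

\begin{defi}
For $1\leq r\leq\kappa$, let $\cZ_r$ be the set of $Q\in\cH$ such that $YQ\subset S^2P$ for some $r$-dimensional space $Y$ of row vectors and some $(r-1)$-dimensional space $P\subset V^*$.

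For $\kappa\geq4$, let $\cS$ be the closure of the set of $Q$ such that $YQ\subset P\cdot P'$ for some $4$-dimensional $Y$ and some $2$-dimensional $P,P'\subset V^*$ with $P\cap P'=0$.
\end{defi}

Each set is the closure of the image of a vector bundle over an irreducible base, so it is irreducible. For $\cZ_r$ the base is projective, so the image is already closed. All these varieties lie in $\cZ$, because $S^2P$ generates an algebra of dimension $r-1$ and $P\cdot P'$ generates one of dimension $3$.

The variety $\cZ_1$ is the locus where (\ref{N}) fails, and $\cZ_2\subset\cZ_1$. Taking $K=P^\perp$, we see that $Q$ lies in no $\cZ_r$ if and only if
\begin{equation}\tag{H}\label{H}
\dim Q(V\cdot K)\geq\dim K\quad\text{for every subspace }K\subset V.
\end{equation}
Thus (\ref{H}) is necessary for a zero to be deflation-one, and (\ref{N}) is its case $K=V$. Put
\[
\delta_r=\tfrac12\,r(\kappa-r+1)(\kappa+r-4)+\kappa+1,\qquad \sigma=2\kappa^2-6\kappa+8 .
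\]

\begin{lem}\label{lem:families}
\begin{enumerate}
\item We have $\codim\cZ_r=\delta_r$ for $r\neq2$. If $r\geq3$, then $\cZ_r$ is contained in no $\cZ_{r'}$ with $r'\neq r$.
\item For $\kappa\geq4$, we have $\codim\cS=\sigma$, and $\cS$ is contained in no $\cZ_r$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that the forms of $Q$ are distinct monomials. The pairs $(Y,P)$ that witness $Q\in\cZ_r$ form a projective variety on which the diagonal torus acts linearly. Its fixed points are the choices of $r$ monomials of $Q$ and $r-1$ variables that include all the variables of these monomials. Such a variety has a fixed point if it is nonempty, and at least two if its dimension is positive.

(1) The variety $\cZ_1$ consists of the $\kappa\times\binom{\kappa+1}{2}$ matrices of nonmaximal rank, so its codimension is $\binom\kappa2+1=\delta_1$. For $r\geq3$, the variety of triples $(Y,P,Q)$ has dimension
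\[
\dim\cH-r\left[\binom{\kappa+1}{2}-\binom r2\right]+r(\kappa-r)+(r-1)(\kappa-r+1)=\dim\cH-\delta_r .
\]
Consider the tuple
\[
x_1^2,\ x_1x_2,\ \ldots,\ x_{r-2}x_{r-1},\ x_{r-1}^2;\qquad x_rx_{r+1},\ \ldots,\ x_{\kappa-1}x_\kappa .
\]
Its first $r$ monomials form the only subset with more monomials than variables. So it lies in no other $\cZ_{r'}$, and its fiber in the variety of triples is finite and nonempty. The projection to $\cZ_r$ is therefore generically finite.

(2) The variety of quadruples $(Y,P,P',Q)$ has dimension
\[
\dim\cH-4\left[\binom{\kappa+1}{2}-4\right]+4(\kappa-4)+4(\kappa-2)=\dim\cH-\sigma .
\]
Consider $Q=[x_1x_3,\,x_1x_4,\,x_2x_3,\,x_2x_4,\,x_5^2,\ldots,x_\kappa^2]^\top$. No subset has more monomials than variables, so $Q$ lies in no $\cZ_r$.

For general $x$, the left kernel of $\cB_Q(x)$ is spanned by $(x_2x_4,-x_2x_3,-x_1x_4,x_1x_3,0,\ldots,0)$. In any quadruple over $Q$, the space $Y$ meets this kernel, since a basis of $YQ$ is algebraically dependent. Hence $Y$ is spanned by the first four unit vectors, and $P\cdot P'=\langle x_1,x_2\rangle\cdot\langle x_3,x_4\rangle$. The linear factors of the reducible forms in this space determine $P$ and $P'$ up to order. So the fiber over $Q$ is finite.
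\end{proof}

\section{The largest components}\label{sec:main}

We now show that $\cZ$ has no other large components.

\begin{thm}\label{thm:two}
Every irreducible component of $\cZ$ other than $\cZ_1$ and $\cZ_\kappa$ has codimension at least $\kappa^2-\kappa+2$. Consequently $\codim\cZ=\binom\kappa2+1$, and $\codim(\cZ\setminus\cZ_1)=\kappa^2-\kappa+1$ for $\kappa\geq3$.
\end{thm}

\begin{thm}\label{thm:five}
Let $\kappa\geq28$. The irreducible components of $\cZ$ of codimension at most $\sigma=2\kappa^2-6\kappa+8$ are exactly $\cZ_1$, $\cZ_\kappa$, $\cZ_3$, $\cZ_{\kappa-1}$ and $\cS$. The set of $Q\in\cZ$ that satisfy (\ref{H}) has codimension $\sigma$.
\end{thm}

The proofs follow the five lemmas below. The idea is that the codimension of a component is large when both the left and the right kernel of $\cB_Q(v)$ move enough with $v$. When either of them moves little, we can identify the component.

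\subsection{Tangent spaces}
Fix an irreducible component $\cX$ of $\cZ$.

For general $(Q,v)\in\cX\times V$, the matrix $\cB_Q(v)$ has rank $\kappa-1$. To see this, suppose that the largest rank on $\cX\times V$ is $r\leq\kappa-2$. Take a pair $(Q,v)$ attaining it, with $v\neq0$ and $Q$ on no other component. Choose a vector $b\notin\im\cB_Q(v)$ and a quadratic form $g$ such that $g(v,\cdot)$ does not vanish on $\ker\cB_Q(v)$. Along the line $Q+\tau bg$ all ranks are at most $r+1<\kappa$. So this line lies in $\cZ$, and hence in $\cX$. But the rank at $v$ is $r+1$ for $\tau\neq0$, a contradiction.

Let the row vector $\eta$ and the vector $w$ span the left and right kernels of $\cB_Q(v)$. Normalize one fixed coordinate of each to be $1$, so that they are rational functions on $\cX\times V$. At a general $(Q,v)$, define
\[
S=\eta Q,\qquad \Lambda=\ker S,\qquad p=\rank S,\qquad c=\dim\Lambda=\kappa-p,\qquad U=\ker\bigl(Q|_{S^2\Lambda}\bigr).
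\]
From now on $Q$ is a general point of $\cX$, in particular a smooth one, and we write $\eta(v)$, $S(v)$, and so on. With $v$ ranging over general vectors, let $Y$ be the span of the $\eta(v)$ and let $K$ be the span of the $w(v)$. Put
\[
a=\dim Y,\qquad k=\dim K,\qquad d=\dim\sum_vU(v).
\]

\begin{lem}\label{lem:structure}
The following hold for general $v$.
\begin{enumerate}
\item We have $v\in\Lambda$, and the derivative $D_v\eta$ has rank $p$. The space $T=\CC\eta+\im D_v\eta\subset Y$ has dimension $p+1$, and the forms in $TQ$ vanish on $\Lambda$.
\item We have $c\geq2$, $\dim U=\binom c2+1$ and $v\cdot w\in U$.
\item Every tangent vector $\dot Q$ to $\cX$ at $Q$ satisfies $\eta\dot Q(U)=0$.
\item If $p\geq1$, then $a\geq p+2$.
\end{enumerate}
\end{lem}

\begin{proof}
The identity $\eta\cB_Q(v)=0$ says that $v\in\Lambda$. Differentiating it in a direction $e\in V$ gives
\[
(\partial_e\eta)\cB_Q(v)+S(e,\cdot)=0 .
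\]
By the normalization, $\partial_e\eta$ is a multiple of $\eta$ only when it is zero. Hence $\ker D_v\eta=\Lambda$, and so $\rank D_v\eta=p$ and $\dim T=p+1$.

The form $S$ has constant rank near $(Q,v)$ in $\cX\times V$. So any $x,x'\in\Lambda$ extend to holomorphic sections of its kernel. Differentiating $S(x,x')=0$ along a tangent vector $(\dot Q,\dot v)$ gives
\begin{equation}\label{eq:tangent}
(\dot\eta Q+\eta\dot Q)|_{S^2\Lambda}=0 .
\end{equation}
Restricting (\ref{eq:tangent}) to $U$ proves (3). Taking $\dot Q=0$ completes (1).

By (1), the space $Q(S^2\Lambda)$ has dimension at most $\kappa-p-1=c-1$. The map $\cB_Q(v)$ sends $\Lambda$ into this space and has kernel $\CC w$. Therefore $w\in\Lambda$ and $\dim Q(S^2\Lambda)=c-1$. This gives $v\cdot w\in U$ and $\dim U=\binom{c+1}{2}-(c-1)=\binom c2+1$. Since $Q(v,v)\neq0$, we have $c\geq2$.

If $a=p+1$, then $T=Y$ for general $v$. By (1), every form in $YQ$ then vanishes at a general vector, and so is zero. Thus $S=0$ and $p=0$, which proves (4).
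\end{proof}

\begin{lem}\label{lem:bound}
If $p\geq1$, then
\[
\codim\cX\geq\binom c2a+G_{p+1}\left(d-\binom c2\right)+1 .
\]
\end{lem}

\begin{proof}
Put $u=\binom c2+1$. Near a general vector $v_0$, choose a holomorphic basis $b_1(v),\ldots,b_u(v)$ of $U(v)$, and expand all functions at $v_0$. Let $N$ be the span of the coordinates of $\eta(v)$, and let
\[
E=\bigl\{\bigl(g(b_1(v)),\ldots,g(b_u(v))\bigr)\bigm| g\in(S^2V)^*\bigr\}.
\]
Then $\dim N=a$ and $\dim E=d$. By Lemma \ref{lem:structure}(1) and the independence of the $b_i(v_0)$, these spaces satisfy the hypotheses of Lemma \ref{lem:growth}.

The linear map $\dot Q\mapsto\bigl(\eta(v)\dot Q(b_i(v))\bigr)_{i=1}^u$ on $\cH$ has image $NE$. By Lemma \ref{lem:structure}(3), it vanishes on the tangent space of $\cX$ at $Q$. Hence $\codim\cX\geq\dim NE$. Now apply Lemma \ref{lem:growth} and Lemma \ref{lem:structure}(4).
\end{proof}

\subsection{Moving kernels}
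We next bound $d$ in terms of $k$.

\begin{lem}\label{lem:span}
Let $W\subset S^2V$ be the span of the products $v\cdot w(v)$. If $2\leq j\leq k$ and $3j\leq\kappa+2$, then
\[
d\geq\dim W\geq j(\kappa-j+1).
\]
\end{lem}

\begin{proof}
The first inequality follows from Lemma \ref{lem:structure}(2). Let $i\leq j$ be the largest integer such that $v_1,\ldots,v_i,w(v_1),\ldots,w(v_i)$ are independent for general $v_1,\ldots,v_i$.

Suppose first that $i=j$. Let $V''$ be the span of $w(v_1),\ldots,w(v_j)$, and choose a complement $V'$ that contains $v_1,\ldots,v_j$. Let $w''$ be the component of $w$ in $V''$. For $v\in V'$, the product $v\cdot w(v)$ lies in $V'\cdot V$, and its class modulo $S^2V'$ is $v\otimes w''(v)$.

The span of these classes has the same dimension as the product of two spaces of functions on $V'$: the linear forms, and the span of the coordinates of $w''$. The second space has dimension $j$. Divide the linear forms by one that is nonzero at $v_1$, and apply Lemma \ref{lem:growth} at $v_1$ with $u=1$. Since $j\leq\kappa-j$, we get
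\[
\dim\bigl(W\cap(V'\cdot V)\bigr)\geq G_{\kappa-j}(j)=j(\kappa-j)-\binom j2 .
\]
The space $W$ also contains the derivatives of $v\cdot w(v)$. The derivative at $v_l$ in a direction $e$ is congruent to $e\cdot w(v_l)$ modulo $V'\cdot V$. So $W$ maps onto $S^2V/(V'\cdot V)\cong S^2V''$. Adding $\binom{j+1}{2}$ gives the claim.

Suppose now that $i<j$, so that $3i<\kappa$. Let $L$ be the span of the $2i$ vectors above. By the maximality of $i$, there is a rational function $\lambda$ with $w(v)-\lambda(v)v\in L$. Let $K'\subset L$ be the span of these differences. We claim that $\dim K'=i$.

Take a second general tuple $v_1',\ldots,v_i'$, and define $L'$ and $\lambda'$ from it in the same way. Both $K'$ and $L'$ lie in
\[
L''=K'\oplus\langle v_1',\ldots,v_i'\rangle,
\]
which is a proper subspace of $V$. Thus $(\lambda(v)-\lambda'(v))v\in L''$ for general $v$, which forces $\lambda=\lambda'$. It follows that $K'\subset L'$. Hence $L'=L''$, and $\dim K'=i$.

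If $\lambda=0$, then $k=i<j$, contrary to the hypothesis. So $\lambda\neq0$. The image of $v\cdot w(v)$ in $S^2(V/K')$ is $\lambda(v)v^2$, and these images span $S^2(V/K')$. Therefore
\[
\dim W\geq\binom{\kappa-j+2}{2}\geq j(\kappa-j+1),
\]
where the last step uses $3j\leq\kappa+2$.
\end{proof}

When $k$ is small, a direct count is stronger than Lemma \ref{lem:bound}.

\begin{lem}\label{lem:smallk}
If $k\geq2$ and $3k\leq\kappa+2$, then $\codim\cX\geq k(\kappa-k+1)^2-k(\kappa-k)$.
\end{lem}

\begin{proof}
Put $m=k(\kappa-k+1)$. By Lemma \ref{lem:span}, we can fix $v_1,\ldots,v_m$ so that the products $v_l\cdot w(v_l)$ are defined and independent for all $Q$ in a dense open subset of $\cX$. The space $K$ depends on $k(\kappa-k)$ parameters. Each line $\CC w(v_l)\subset K$ depends on $k-1$ more. For each choice, the equations $Q(v_l,w(v_l))=0$ are $\kappa m$ independent linear conditions on $Q$. Hence $\codim\cX\geq\kappa m-m(k-1)-k(\kappa-k)$.
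\end{proof}

\subsection{Kernels that move little}

\begin{lem}\label{lem:identify}
\begin{enumerate}
\item If $p=0$, then $Q\in\cZ_1$. If $k=1$, then $Q\in\cZ_\kappa$.
\item If $p=1$ or $k=2$, then $Q$ lies in some $\cZ_r$.
\item If $p=2$ and $a=4$, then $Q\in\cZ_1\cup\cZ_4\cup\cS$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) is immediate from the definitions. For the rest we may assume that $Q\notin\cZ_1$. Then the forms $S(v)$ span a space $YQ$ of dimension $a$.

(2) If $k=2$, the maps $\cB_Q(v)|_K$ form a linear space of maps of rank at most one. Such maps have a common kernel line, or their images lie in a common line. Accordingly $Q\in\cZ_\kappa$ or $Q\in\cZ_{\kappa-1}$.

If $p=1$, then locally $S(v)=\ell(v)^2$ with $\ell(v)\in V^*$ holomorphic. Let $P$ be the span of the $\ell(v)$, and put $m=\dim P$. Then $YQ\subset S^2P$, and $m\geq2$ because $a\geq3$. The coordinates of $\ell$ span a space $M$ of functions with $\dim M=m$ and $\dim(M\cdot M)=a$. Counting initial exponents gives $a\geq2m-1\geq m+1$. Hence $Q\in\cZ_{m+1}$.

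(3) The space $P(v)=\Lambda(v)^\perp$ has dimension two, and $S(v)\in S^2P(v)$. Suppose that any two of these spaces meet nontrivially. Then they all contain a common line, or they all lie in one space of dimension three. The first case is impossible, because the forms in $P(v)$ vanish at $v$. In the second case $Q\in\cZ_4$.

So we may choose general $v_1,v_2$ and coordinates with $S(v_1)=x_1x_2$ and $S(v_2)=x_3x_4$. By Lemma \ref{lem:structure}(1), the space $YQ$ has a three-dimensional subspace in the ideal $(x_1,x_2)$, and another in the ideal $(x_3,x_4)$. Intersecting them gives
\[
YQ=\langle x_1x_2,\,x_3x_4\rangle\oplus F,\qquad F\subset\langle x_1,x_2\rangle\cdot\langle x_3,x_4\rangle,\qquad\dim F=2 .
\]
In the variables $x_1,\ldots,x_4$, the matrix of $S(v)$ is therefore
\[
\begin{bmatrix}sJ&M\\ M^\top&tJ\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
where $s$, $t$ and the entries $m_{il}$ of $M$ are rational functions of $v$. Neither $s$ nor $t$ is zero, since the $S(v)$ span $YQ$.

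The rank is two, so $M^\top JM=stJ$. This means that
\[
m_{11}m_{21}=m_{12}m_{22}=0,\qquad m_{11}m_{22}+m_{12}m_{21}\neq0 .
\]
Thus $M$ is identically diagonal or identically antidiagonal. After exchanging $x_3$ and $x_4$ if necessary, we have $F=\langle x_1x_3,x_2x_4\rangle$. Then $YQ=\langle x_1,x_4\rangle\cdot\langle x_2,x_3\rangle$, and $Q\in\cS$.
\end{proof}

\subsection{Codimension bounds}
If a general point of $\cX$ lies in some $\cZ_r$ or in $\cS$, then $\cX$ equals one of these varieties, because they are closed irreducible subsets of $\cZ$. We write $q=p+1$, so that $\kappa=q+c-1$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
If $\kappa\leq3$, then $p\leq1$. Lemma \ref{lem:identify} and the inclusion $\cZ_2\subset\cZ_1$ give $\cZ=\cZ_1\cup\cZ_\kappa$.

Let $\kappa\geq4$ and $\cX\neq\cZ_1,\cZ_\kappa$. Then $p\geq1$ and $k\geq2$. Lemma \ref{lem:span} with $j=2$ gives
\[
d-\binom c2\geq2\kappa-2-\binom c2=(2q-1)-t,\qquad t=\frac{(c-2)(c-3)}{2}\geq0 .
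\]
Since $a\geq q+1$, Lemma \ref{lem:bound} together with (\ref{eq:values}) and (\ref{eq:slope}) yields
\begin{align*}
\codim\cX&\geq\binom c2(q+1)+q^2-t(q-1)+1\\
&=q^2+(2c-3)q+c^2-3c+4=\kappa^2-\kappa+2 .
\end{align*}
The remaining claims follow from Lemma \ref{lem:families}, since $\delta_1=\binom\kappa2+1$ and $\delta_\kappa=\kappa^2-\kappa+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
Let $\cX$ be a component different from $\cS$ and from every $\cZ_r$. By Lemmas \ref{lem:identify} and \ref{lem:structure}(4), we have $k\geq3$, $p\geq2$ and $a\geq\max\{5,p+2\}$. We show that $\codim\cX>\sigma$ in three cases.

\smallskip
\textit{Case 1: $k\in\{3,4\}$.} Lemma \ref{lem:smallk} gives the lower bound $3(\kappa^2-5\kappa+7)$ or $4(\kappa^2-7\kappa+13)$. Both exceed $\sigma$.

\smallskip
\textit{Case 2: $c\geq\kappa/2$.} Let $h(x)=x(x-1)(\kappa-x+2)/2$. By Lemma \ref{lem:bound}, the codimension exceeds $h(c)$ if $c\leq\kappa-3$. If $c=\kappa-2$, it exceeds $5\binom{\kappa-2}{2}>h(\kappa-3)$. The function $h$ is log-concave on $[\kappa/2,\kappa-3]$, so it suffices to check the endpoints:
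\[
h(\kappa/2)=\frac{\kappa(\kappa-2)(\kappa+4)}{16}\geq2\kappa(\kappa-2)>\sigma,\qquad h(\kappa-3)-\sigma=\frac{\kappa^2-23\kappa+44}{2}>0 .
\]

\smallskip
\textit{Case 3: $k\geq5$ and $c\leq\kappa/2$.} Here $\kappa/2\leq p\leq\kappa-2$. Lemma \ref{lem:span} with $j=5$ gives
\[
d-\binom c2\geq5(\kappa-4)-\binom c2=(5q-10)-t,\qquad t=\frac{(c-5)(c-6)}{2}\geq0 .
\]
By Lemma \ref{lem:bound}, (\ref{eq:values}) and (\ref{eq:slope}),
\begin{align*}
\codim\cX&\geq\binom c2(q+1)+5\binom{q-1}{2}+5-t(q-1)+1\\
&=\kappa^2-\kappa+6+\left(3\kappa-\tfrac{33}{2}\right)p-\tfrac32p^2 .
\end{align*}
This is concave in $p$. It exceeds $\sigma$ by $(\kappa^2-26\kappa-16)/8$ at $p=\kappa/2$, and by $(\kappa^2-23\kappa+50)/2$ at $p=\kappa-2$. Both numbers are positive.

\smallskip
It remains to compare the $\cZ_r$. The function $r\mapsto\delta_r-\kappa-1$ is log-concave on $[4,\kappa-2]$. The endpoint values $\delta_4=2\kappa^2-5\kappa+1$ and $\delta_{\kappa-2}=3\kappa^2-14\kappa+19$ exceed $\sigma$, so $\delta_r>\sigma$ on this interval. Hence every component of codimension at most $\sigma$ is one of the five listed varieties.

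Conversely, these five have the distinct codimensions shown in the table, all at most $\sigma$. By Lemma \ref{lem:families}, none is contained in a larger one. So each of them is a component. Finally, a general point of $\cS$ satisfies (\ref{H}), and no point of the other four does.
\end{proof}

\begin{rmk}\label{rmk:small}
Lemma \ref{lem:identify} settles small breadths completely. For $\kappa\leq3$, condition (\ref{H}) characterizes deflation-one zeros. For $\kappa=4$ we have $p\leq2$, and $p=2$ forces $a=4$. So the components of $\cZ$ are $\cZ_1$, $\cZ_4$, $\cZ_3$ and $\cS$, of codimensions $7$, $13$, $14$ and $16$. In particular, the bound $\kappa^2-\kappa+2$ of Theorem \ref{thm:two} is attained for $\kappa=4$.
\end{rmk}

\subsection{Families of systems}
Let $\mathcal P$ be the space of square polynomial systems in $n$ variables of degree at most $D$, where $D\geq3$. A \textit{general family with $m$ parameters} is a general affine subspace of $\mathcal P$ of dimension $m$.

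\begin{cor}\label{cor:families}
Let $2\leq\kappa\leq n$. A general family with $m$ parameters contains a system with an isolated zero of breadth $\kappa$ if and only if $m\geq\kappa^2$. It contains a system with such a zero that
\begin{enumerate}
\item is not deflation-one, if and only if $m\geq\kappa^2+\binom\kappa2+1$;
\item satisfies (\ref{N}) and is not deflation-one, if and only if $m\geq2\kappa^2-\kappa+1$, provided that $\kappa\geq3$;
\item satisfies (\ref{H}) and is not deflation-one, if and only if $m\geq3\kappa^2-6\kappa+8$, provided that $\kappa\geq28$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathcal Y\subset\cH$ be a nonempty invariant constructible set of codimension $e$. Consider the pairs $(f,\xi)\in\mathcal P\times\CC^n$ such that $\xi$ is a zero of breadth $\kappa$ and $Q_{f,\xi}\in\mathcal Y$. The value, Jacobian and Hessian of $f$ at $\xi$ can be prescribed independently. For a fixed Jacobian, $Q_{f,\xi}$ is a surjective linear function of the Hessian. So these pairs have codimension $n+\kappa^2+e$.

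For each prescribed $2$-jet, general higher-order terms make $\xi$ isolated. Indeed, this is an open condition, and it holds when the higher-order part of $f_i$ is $(X_i-\xi_i)^3$. On the pairs with $\xi$ isolated, the projection to $\mathcal P$ has finite fibers. Its image therefore has codimension $\kappa^2+e$. A general affine subspace of dimension $m$ meets this image if and only if $m\geq\kappa^2+e$. Apply this to $\cH$ and to the sets in Theorems \ref{thm:two} and \ref{thm:five}.
\end{proof}

\section{Criteria from the local dual space}\label{sec:dual}

Condition (\ref{H}) uses more than the dimensions of dual spaces. The next theorem shows that an exact criterion has to do so.

\begin{thm}\label{thm:dual}
\begin{enumerate}
\item An isolated zero of a square system with breadth $\kappa$ and multiplicity $\mu<3\cdot2^{\kappa-1}$ is deflation-one.
\item Let $\kappa\geq3$ and $m\geq3$. The systems
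\begin{align*}
f&=[\,x^2,\ y^2,\ xy+z^m,\ X_4^2,\ldots,X_\kappa^2\,]^\top,\\
\tilde f&=[\,yz+x^m,\ zx+y^m,\ xy+z^{2m-2},\ X_4^2,\ldots,X_\kappa^2\,]^\top
\end{align*}
have isolated zeros at the origin, of breadth $\kappa$ and multiplicity $m\cdot2^{\kappa-1}$. The dimensions of $\mathcal D^{(k)}$ and of $\mathcal C^{(k)}$ are the same for both systems, for every $k$. The origin is deflation-one for $\tilde f$ but not for $f$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) We use standard facts on the Samuel multiplicity $e(\cdot)$ of an $\mm$-primary ideal in $\kappa$ variables \cite{HS06}. It reverses inclusions and depends only on the integral closure. It equals the colength when the ideal has $\kappa$ generators. In general, it is the colength of $\kappa$ general linear combinations of the generators.

Solving $U_1^*f=0$ for $n-\kappa$ variables gives a system $g=\frac12Q(x,x)+O(\|x\|^3)$ of $\kappa$ equations in $\kappa$ variables, with the same multiplicity. Here $Q=Q_{f,\xi}$. Suppose that $Q\in\cZ$. By graded Noether normalization, the algebra generated by the forms of $Q$ is integral over the subalgebra generated by $\kappa-1$ linear combinations $q_1,\ldots,q_{\kappa-1}$ of them. The equations of integral dependence can be taken homogeneous. So the ideal $(g)$ lies in the integral closure of $\mathfrak b=(q_1,\ldots,q_{\kappa-1})+\mm^3$, and $\mu\geq e(\mathfrak b)$.

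Any $\kappa$ linear combinations of the generators of $\mathfrak b$ have linearly dependent quadratic parts. After an invertible recombination, one of them lies in $\mm^3$ and the others lie in $\mm^2$. Their colength is at least the product of their orders, so $\mu\geq3\cdot2^{\kappa-1}$.

(2) The quadratic part of $f$ does not involve $z$, so it lies in $\cZ_\kappa$. The Jacobian determinant of the quadratic part of $\tilde f$ is a nonzero multiple of $xyzX_4\cdots X_\kappa$. This proves the last assertion.

Both systems lie in $\mm^2$ and have linearly independent quadratic parts. So $\dim\mathcal C^{(k)}-\dim\mathcal D^{(k)}$ is $0$ for $k\leq1$ and $\kappa$ for $k\geq2$. It remains to compare the Hilbert functions of the ideals of lowest-degree forms. Each equation $X_i^2$ multiplies the Hilbert series by $1+t$, so we may take $\kappa=3$.

The local algebra of $f$ is free of rank $m$ over $\CC[x,y]/(x^2,y^2)$, so $\mu=4m$. Its ideal of lowest-degree forms contains
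\[
(x^2,\ y^2,\ xy,\ xz^m,\ yz^m,\ z^{2m}).
\]
This monomial ideal has colength $4m$, so the two ideals are equal.

Modulo $\tilde f$, we have $x^{m+1}\equiv y^{m+1}\equiv z^{2m-1}\equiv-xyz$. Hence
\[
z^{2m}\equiv zx^{m+1}\equiv-(xy)^m\equiv\pm z^{m(2m-2)},
\]
and so $z^{2m}\equiv0$ in the local ring. The ideal of lowest-degree forms therefore contains
\[
(xy,\ yz,\ zx,\ x^{m+1},\ y^{m+1},\ z^{2m}),
\]
which has the $4m$ standard monomials $1,x,\ldots,x^m,y,\ldots,y^m,z,\ldots,z^{2m-1}$.

Let $\varphi$ be the functional with value $1$ on $x^{m+1}$, $y^{m+1}$ and $z^{2m-1}$, value $-1$ on $xyz$, and value $0$ on all other monomials. It vanishes on every monomial multiple of each $\tilde f_i$. On the standard monomials, the pairing $(g,h)\mapsto\varphi(gh)$ is given by a permutation matrix. So these monomials are independent modulo $\tilde f$, and again the two ideals are equal.

For both monomial ideals, the Hilbert function is $1$ in degree $0$, is $3$ in degrees $1,\ldots,m$, and is $1$ in degrees $m+1,\ldots,2m-1$.
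\end{proof}

\begin{rmk}
For $\kappa=m=3$, the system $f$ is that of \cite[Example 9(2)]{LLZ23}. By part (1), no counterexample of breadth three to the converse of (\ref{N}) has smaller multiplicity. All six benchmark zeros in \cite[Table 1]{LLZ23} satisfy $\mu<3\cdot2^{\kappa-1}$, so their breadth and multiplicity already force them to be deflation-one.
\end{rmk}

\section{Conclusion and possible extensions}

We have found the exact codimension of the zeros that are not deflation-one, and for $\kappa\geq3$ that of the counterexamples to the converse of (\ref{N}). The second is about twice the first. For $\kappa\geq28$, passing to (\ref{H}) roughly doubles it again. Three questions remain.

\smallskip
\noindent\textbf{Intermediate breadths.} The converse of (\ref{H}) fails in codimension exactly $2\kappa^2-6\kappa+8$ for $\kappa=4$ and for $\kappa\geq28$. For $5\leq\kappa\leq27$, we have shown only that this codimension lies between $\kappa^2-\kappa+2$ and $2\kappa^2-6\kappa+8$.

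\smallskip
\noindent\textbf{More deflation steps.} What is the codimension of the zeros of breadth $\kappa$ that need at least $s$ deflations? Theorem \ref{thm:two} is the case $s=2$. For $s\geq3$ the answer involves higher derivatives, and it would measure the gain from extending the two-step method to further steps.

\smallskip
\noindent\textbf{Gradient systems.} If $f$ is a gradient, then $Q_{f,\xi}$ is the gradient of a cubic form in suitable bases. The converse of (\ref{N}) then becomes Hesse's claim that a form with vanishing Hessian defines a cone, which holds for $\kappa\leq4$ and fails for $\kappa\geq5$ \cite{GN76}. Our bounds do not apply to this subspace of $\cH$, and it would be interesting to find their counterparts there.

\end{document}
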